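\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\ay}{\alpha^{\rm sus}}
\newcommand{\UR}{{\rm UR}}
\newcommand{\FI}{{\rm FI}}
\newcommand{\MI}{{\rm MI}}
\newcommand{\MB}{{\rm MB}}
\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{\LARGE\bf Impersonation Attacks by an Adversary That Cannot See}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary can steer log-linear learning in a graphical coordination game toward the inefficient convention by posing as a neighbor of $k$ of the $n$ agents at a time.
We ask how much of this power remains if the adversary is blind, meaning that it knows the game and may move but never observes an action.
We measure its power by the largest payoff gain it can overcome in the low-noise limit.
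On the $D$-dimensional torus, influencing every agent gives the threshold $1/D$. We show that a blind adversary overcomes any smaller gain with a number of impersonators that does not depend on the size of the torus.
On a ring with $k\ge2$ and $n>5k$, the blind threshold is exactly $1-1/k$.
Uniformly random attacks with $1\le k<n$ have threshold exactly $1/d$ on every $d$-regular graph, half that of influencing every agent.
On certain connected $d$-regular graphs, no blind attack with $k<n/(d+1)$ exceeds $1/d+10/d^2$.
\end{abstract}

\section{Introduction}

Injecting messages into a distributed system and monitoring that system are different abilities.
A rogue transmitter may be able to pose as a teammate without decoding any replies, and an advertiser may reach consumers without learning what they buy.
An operator who cannot prevent impersonation might therefore hope to contain it by keeping the agents' actions secret.

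We examine this hope in graphical coordination games.
Each agent in an undirected graph $G=(N,E)$, with $|N|=n$, picks one convention from $\{x,y\}$ and collects from every neighbor the payoff
\[
\begin{array}{c|cc}
 & x & y\\ \hline
x & 1+\alpha & 0\\
y & 0 & 1
\end{array}
\]
where $\alpha>0$ is the \emph{payoff gain}.
Left alone, log-linear learning selects the efficient joint action $\vec x=(x,\dots,x)$~\cite{Blume}.
Brown, Borowski, and Marden~\cite{BBM} introduced an adversary that appears to $k$ agents as an extra neighbor playing $y$.
They called the largest gain at which it can stabilize $\vec y=(y,\dots,y)$ the \emph{susceptibility}, and computed it on rings for three types of adversary:
\begin{itemize}
\item A \emph{fixed intelligent} adversary never moves, and attains $k/n$.
\item A \emph{uniformly random} adversary redraws its targets at every step, and attains $1/2$ for $1\le k<n$.
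\item A \emph{mobile intelligent} adversary chooses its targets after seeing the joint action, and attains $(n-1)/n$ for $3\le k<n$.
\end{itemize}
The last type both plans its movements and watches the agents.
Which of the two abilities makes a few impersonators so effective?
To separate them, we study a \emph{mobile blind} adversary, which may follow any schedule but observes nothing.

The explanation in~\cite{BBM} suggests that watching is essential.
It distinguishes offense, which converts agents to $y$, from defense, which keeps them from reverting.
Random motion supplies offense, but the defenders in~\cite{BBM} follow the boundary between the two conventions.
We show that on a lattice the adversary need not locate this boundary.
It can dictate where the boundary is, and hold it there by guarding only the corners of a few boxes.

Subsequent work has treated other objectives and the operator's response~\cite{Paarporn,Risk,Intent}.
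The closest is that of Paarporn et al.~\cite{Paarporn}, on rings and circulant graphs in which a positive fraction of the agents is influenced.
Their ``uninformed'' dynamic adversary lacks knowledge of the graph, but its policy is still a function of the current joint action.
Feedback is also assumed in the control of low-temperature Ising dynamics in~\cite{deJongh}.
Istrate, Marathe, and Ravi~\cite{Istrate} compare adaptive and non-adaptive adversaries that control the order of updates rather than the payoffs. Their non-adaptive adversaries cannot change the stochastically stable state.

Our main result is a blind attack on tori of every dimension whose size is independent of $n$.
We also determine the susceptibility of all regular graphs to uniformly random attacks and of long rings to blind attacks, and we exhibit graphs on which blind planning gains little over randomness.

\section{Model}

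\subsection{Model of agent behavior}

We identify a joint action with the set $Y\subseteq N$ of agents playing $y$, so that $\vec x$ is $\emptyset$ and $\vec y$ is $N$.
If agent $i$ has degree $d_i$ and $j$ of its neighbors play $x$, its payoff from $x$ exceeds its payoff from $y$ by
\[
g_i(j)=(2+\alpha)j-d_i .
\]
Let $\beta>0$ be the rationality parameter and put $\eps=e^{-\beta}$.
Step $t$ takes $Y(t)$ to $Y(t+1)$ as follows.
A uniformly selected agent $i$ chooses $x$ with probability
\begin{equation}\label{eq:lll}
\frac{1}{1+\eps^{\,g_i(j)-s}},
\end{equation}
and otherwise chooses $y$.
Here $s=1$ if $i$ belongs to the adversary's \emph{influence set} $S(t)$, and $s=0$ if not.

\subsection{Model of adversarial influence}

An adversary of \emph{capability} $k$ has $|S(t)|=k$ for all $t$.
In the types of~\cite{BBM}, $S(t)$ is constant for $\FI(k)$, uniform and independent across time for $\UR(k)$, and a function of $Y(t)$ for $\MI(k)$.

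A \emph{mobile blind} policy, of type $\MB(k)$, is any random sequence $S(0),S(1),\dots$ that is independent of the initial state and of the agents' randomness.
Its law may depend on $G$ and $\alpha$, but not on $\beta$.
Both $\FI(k)$ and $\UR(k)$ are special cases.
Extra influence never hurts the adversary (Appendix~\ref{a:tools}), so we may describe a policy by sets of size at most $k$.

\subsection{Susceptibility}

A policy \emph{stabilizes} a state $Z$, or makes it strictly stochastically stable, if from every initial state
\[
\lim_{\beta\to\infty}\ \liminf_{t\to\infty}\ \Pr[Y(t)=Z]=1 .
\]
The susceptibility $\ay(G,{\rm type}(k))$ is the supremum of the gains $\alpha>0$ at which some policy of that type stabilizes $\vec y$, with $\sup\emptyset=0$.
The following benchmarks are proved in Appendix~\ref{a:tools}.

\begin{prop}\label{prop:bench}
If $G$ is $d$-regular with $d\ge1$, and $1\le k\le n$, then
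\[
\ay(G,\MB(k))\le\ay(G,\MI(k))\le\ay(G,\FI(n))=2/d .
\]
\end{prop}

\subsection{Summary of results}

We obtain the following, where $c_D$ depends only on $D$ and necklaces are defined in Section~\ref{sec:neck}.
\begin{align*}
&\text{$d$-regular graph:} && \ay(G,\UR(k))=1/d, && 1\le k<n && \text{(Theorem~\ref{thm:ur})}\\
&\text{$D$-dimensional torus:} && \ay(G,\MB(k))\ge 1/D-c_Dk^{-1/D^2}, && 1\le k\le n && \text{(Theorem~\ref{thm:torus})}\\
&\text{ring:} && \ay(G,\MB(k))=1-1/k, && 2\le k<n/5 && \text{(Theorem~\ref{thm:ring})}\\
&\text{$d$-regular necklace:} && \ay(G,\MB(k))\le 1/d+10/d^2, && 1\le k<n/(d+1) && \text{(Theorem~\ref{thm:neck})}
\end{align*}
Thus the blind susceptibility of a $d$-regular graph always lies in $[1/d,2/d]$.
Tori, which have $d=2D$, approach the top of this range as $k$ grows, uniformly in $n$.
Long necklaces of large degree stay near the bottom.

\section{Uniformly random adversarial influence}

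The simplest moving blind adversary is the uniformly random one.
Its susceptibility is known not to depend on $k\in\{1,\dots,n-1\}$, but~\cite{BBM} finds the value only for rings.
The induced process is not reversible in general, so there is no potential function to maximize.

\begin{theorem}\label{thm:ur}
Let $G$ have minimum degree $d_{\min}\ge1$ and maximum degree $d_{\max}$, and let $1\le k<n$.
The $\UR(k)$ policy stabilizes $\vec y$ if $\alpha<1/d_{\max}$, and stabilizes $\vec x$ if $\alpha>1/d_{\min}$.
In particular, every $d$-regular graph has
\[
\ay(G,\UR(k))=1/d .
\]
\end{theorem}

The proof is in Appendix~\ref{a:ur}.
It rests on a symmetry between $x$ and $y$ that appears when each agent $i$ has gain $1/d_i$.
On a regular graph, offense alone is therefore worth exactly half of full influence.
Since $\ay(G,\FI(k))\le k/|E|$~\cite[Corollary~2]{BBM}, it takes at least $n/2$ fixed impersonators to match a single random one.

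\section{Mobile blind adversarial influence}

\subsection{Lattices}

For $D\ge1$ and $L\ge3$, the torus $\mathbb T_L^D$ has agent set $\{1,\dots,L\}^D$. Two agents are adjacent when they differ by $\pm1$ modulo $L$ in one coordinate and agree in the others.

\begin{theorem}\label{thm:torus}
For every $D\ge1$ and $\alpha\in(0,1/D)$ there is an integer
\[
k_0=O_D\big((1-D\alpha)^{-D^2}\big),
\]
independent of $L$, such that whenever $k_0\le k\le L^D$ some $\MB(k)$ policy stabilizes $\vec y$ on $\mathbb T_L^D$.
Consequently, for all $L\ge3$ and $1\le k\le L^D$,
\[
\frac1D-c_D\,k^{-1/D^2}\le\ay(\mathbb T_L^D,\MB(k))\le\frac1D .
\]
\end{theorem}

The proof is in Appendix~\ref{a:torus}.
On a large square lattice, a bounded number of fixed impersonators achieves almost nothing, and random ones achieve $1/4$.
A bounded number of blind ones can achieve any value below $1/2$, which is the limit even with all $n$ agents influenced.
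By Proposition~\ref{prop:bench}, the displayed bounds also hold for $\MI(k)$.

The policy has three parts.
One impersonator, the \emph{roamer}, visits a uniformly random agent at each step.
A second group covers a block of bounded size and waits long enough for it to convert, then moves to the next block in lexicographic order.
The blocks already converted form at most $D$ boxes, and a third group, the \emph{guards}, stands near the corners of these boxes.
The key fact (Lemma~\ref{lem:hold}) is that a box of any size, so guarded, repairs itself with the roamer's help for much longer than a block takes to convert.

\subsection{Exact susceptibility for ring graphs}

On a ring we can find the best of all blind schedules.

\begin{theorem}\label{thm:ring}
Let $G$ be a ring with $n>5k$ agents, where $k\ge2$. Then
\[
\ay(G,\MB(k))=1-\frac1k .
\]
This value is attained by one roamer together with $k-1$ guards fixed at any distinct agents.
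\end{theorem}

The proof is in Appendix~\ref{a:ring}.
For $n=100$ and $k=10$, the fixed, random, blind, and mobile intelligent susceptibilities are $0.1$, $0.5$, $0.9$, and $0.99$.
Combining the two weak types gives an attack much stronger than either.

\subsection{Graphs that resist blind attacks}\label{sec:neck}

Theorem~\ref{thm:torus} does not extend to all regular graphs.
For $d\ge3$ and $m\ge2$, take $m$ copies of the complete graph on $d+1$ agents.
Delete one edge $u_rv_r$ from the $r$th copy, and add the edges $v_ru_{r+1}$, with indices modulo $m$.
We call the resulting connected $d$-regular graph a \emph{necklace}, and the copies its \emph{beads}.

\begin{theorem}\label{thm:neck}
If $G$ is a $d$-regular necklace and $1\le k<n/(d+1)$, then
\[
\frac1d\le\ay(G,\MB(k))\le\frac1d+\frac{10}{d^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{a:neck}.
The upper bound improves on Proposition~\ref{prop:bench} when $d>10$.
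Above it, an undefended bead falls to $x$ more quickly than even full influence can win it back.

\section{Summary and future work}

Whether secrecy protects against impersonation depends on the network.
On a torus it does not, since a blind adversary of bounded capability overcomes any given gain below the full-influence threshold.
On a long necklace of large degree, every blind adversary of bounded capability is held to about half of that threshold.

These conclusions concern the limit $\beta\to\infty$ on a fixed graph.
We have not estimated how large $\beta$ must be in terms of $n$, and our attacks take time exponential in $\beta$.
The rate in Theorem~\ref{thm:torus} has the right order for $D=1$, by Theorem~\ref{thm:ring}, but we do not know the right order for $D\ge2$.
It would also be useful to characterize the graph families on which bounded blind capability suffices.

\begin{thebibliography}{99}
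\bibitem{Blume} L.~E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games Econ. Behav.}, vol.~5, 1993.
\bibitem{BBM} P.~N. Brown, H.~P. Borowski, and J.~R. Marden, ``Security against impersonation attacks in distributed systems,'' arXiv:1711.00609, 2017.
\bibitem{Paarporn} K.~Paarporn, B.~Canty, P.~N. Brown, M.~Alizadeh, and J.~R. Marden, ``The impact of complex and informed adversarial behavior in graphical coordination games,'' arXiv:1909.02671, 2019.
\bibitem{Risk} K.~Paarporn, M.~Alizadeh, and J.~R. Marden, ``A risk-security tradeoff in graphical coordination games,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.
\bibitem{Intent} B.~C. Collins and P.~N. Brown, ``Exploiting an adversary's intentions in graphical coordination games,'' arXiv:2003.07397, 2020.
\bibitem{deJongh} M.~C. de~Jongh, R.~J. Boucherie, and M.~N.~M. van Lieshout, ``Controlling the low-temperature Ising model using spatiotemporal Markov decision theory,'' arXiv:2501.03668, 2025.
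\bibitem{Istrate} G.~Istrate, M.~V. Marathe, and S.~S. Ravi, ``Adversarial scheduling analysis of game-theoretic models of norm diffusion,'' arXiv:0803.2495, 2008.
\bibitem{Liggett} T.~M. Liggett, \emph{Interacting Particle Systems}. Springer, 1985.
\bibitem{Collins} B.~C. Collins, L.~Hines, G.~Barboza, and P.~N. Brown, ``Robust stochastic stability in dynamic and reactive environments,'' arXiv:2103.13475, 2021.
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.
\bibitem{Young93} H.~P. Young, ``The evolution of conventions,'' \emph{Econometrica}, vol.~61, 1993.
\bibitem{Puterman} M.~L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{Harris} T.~E. Harris, ``A correlation inequality for Markov processes in partially ordered state spaces,'' \emph{Ann. Probab.}, vol.~5, 1977.
\bibitem{Ellison} G.~Ellison, ``Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution,'' \emph{Rev. Econ. Stud.}, vol.~67, 2000.
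\bibitem{Young11} H.~P. Young, ``The dynamics of social innovation,'' \emph{Proc. Natl. Acad. Sci.}, vol.~108, 2011.
\end{thebibliography}

\appendix

\subsection{Resistances, coupling, and reversibility}\label{a:tools}

All asymptotics are as $\eps\to0$ with $G$, $\alpha$, and $k$ fixed.
We write $f\asymp f'$ when $f/f'$ is bounded above and below by positive constants, $c$ for a positive constant that may change between uses, and $z_+=\max\{z,0\}$.
We use three standard tools.

\emph{Resistances.}
By~\eqref{eq:lll}, a selected agent makes each choice with probability between $\eps^r/2$ and $\eps^r$. The \emph{resistance} $r$ is $(s-g_i(j))_+$ for $x$ and $(g_i(j)-s)_+$ for $y$.
More generally, a transition of probability $\asymp\eps^r$ has resistance $r$.
In a finite irreducible chain, stationary probabilities and probabilities of hitting one state before another are ratios of polynomials, with nonnegative coefficients, in the off-diagonal transition probabilities~\cite[Ch.~6, \S3]{FW}.
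When every transition has a resistance, each such nonzero quantity is therefore $\asymp$ a power of $\eps$ determined by the resistances.
In particular the stationary law satisfies
\begin{equation}\label{eq:tree}
\pi(Y)\asymp\eps^{\gamma(Y)-\min\gamma},
\end{equation}
where $\gamma(Y)$ is the least total resistance of a spanning tree directed toward $Y$~\cite{Young93}.

\emph{Monotonicity.}
Couple processes by using, at each step, the same selected agent and the same uniform random number for its choice (see~\cite{Liggett}, and~\cite{Collins} for log-linear learning).
Then $Y(t)$ can only grow if we enlarge $Y(0)$, enlarge the influence sets, reduce $\alpha$, or freeze some agents at $y$.
It can only shrink if we freeze some agents at $x$.
If $Z$ is the largest or smallest state of a time-homogeneous chain $P$ of this kind, comparison with a stationary copy gives
\begin{equation}\label{eq:top}
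P^t(Z,Z)\ge\pi(Z)\quad\text{for all }t .
\end{equation}

\emph{Reversibility.}
With a fixed influence set, and possibly some frozen agents, the chain is reversible with $\pi(Y)\propto\eps^{H(Y)}$, where adding $i$ to $Y$ increases $H$ by $g_i(j)-s$~\cite{Blume}.
Since $\pi(Y)P^t(Y,Y')\le\pi(Y')$,
\begin{equation}\label{eq:rev}
P^t(Y,Y')\le\eps^{H(Y')-H(Y)}\quad\text{for all }t .
\end{equation}
If all agents have degree $d$ and are influenced, we may take
\begin{equation}\label{eq:H}
H(Y)=(1+\alpha/2)\,|\partial Y|-(1-\alpha d/2)\,|Y|,
\end{equation}
where $\partial Y$ is the set of edges with exactly one end in $Y$.

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
The unique minimizer of~\eqref{eq:H} is $N$ if $\alpha<2/d$ and $\emptyset$ if $\alpha>2/d$.
This gives the equality, and monotonicity gives the second inequality.

For the first inequality, fix $\beta$ and view the choice of $S(t)$ as a finite Markov decision process with reward $1$ at state $N$ and $0$ elsewhere.
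Every deterministic stationary policy induces an irreducible chain. Hence one of them maximizes the long-run average reward among all randomized history-dependent policies~\cite[Ch.~8]{Puterman}, a class that includes the blind ones.
The deterministic stationary policies are the finitely many $\MI(k)$ policies, and for each of them $\pi(N)$ converges as $\beta\to\infty$~\cite{Young93}.
If a blind policy stabilizes $\vec y$, one of these limits must be $1$.
\end{proof}

\subsection{Stability under a uniformly random adversary}\label{a:ur}

\begin{proof}[Proof of Theorem~\ref{thm:ur}]
Under $\UR(k)$ the selected agent is influenced with probability $k/n\in(0,1)$.
Replacing $k/n$ by $1/2$ changes no resistance. By~\eqref{eq:tree}, it suffices to study the chain $P_\eps$ in which the selected agent chooses $x$ with probability $f_\eps(g_i(j))$, where
\[
f_\eps(g)=\frac12\left(\frac1{1+\eps^{g}}+\frac1{1+\eps^{g-1}}\right).
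\]
The function $f_\eps$ is increasing, and
\begin{equation}\label{eq:f}
f_\eps(1-g)=1-f_\eps(g),\qquad f_\eps(g)\asymp\eps^{(-g)_+},\qquad 1-f_\eps(g)\asymp\eps^{(g-1)_+}.
\end{equation}
Let $Z=N$ if $\alpha<1/d_{\max}$, and $Z=\emptyset$ if $\alpha>1/d_{\min}$.

\emph{A symmetric chain.}
Define $P^\circ_\eps$ like $P_\eps$, but with $g_i$ replaced by
\[
g_i^\circ(j)=(2+1/d_i)\,j-d_i=\tfrac12+(2+1/d_i)(j-d_i/2).
\]
Since $g_i^\circ(d_i-j)=1-g_i^\circ(j)$, this chain is invariant under exchanging $x$ and $y$.
Each agent therefore plays $y$ with stationary probability $1/2$.
By Harris's inequality, the stationary law of an irreducible monotone system with single-site updates makes any two increasing events, and any two decreasing events, nonnegatively correlated~\cite{Harris},~\cite[Thm.~II.2.14]{Liggett}.
So $Z$ has stationary probability at least $2^{-n}$, and~\eqref{eq:top} gives
\begin{equation}\label{eq:harris}
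(P_\eps^\circ)^t(Z,Z)\ge2^{-n}\quad\text{for all }t .
\end{equation}

\emph{Comparison at two noise levels.}
Write $g=g_i(j)$ and $g^\circ=g^\circ_i(j)$.
Note that $g^\circ<0$ if $j<d_i/2$, that $g^\circ=1/2$ if $j=d_i/2$, and that $g^\circ>1$ if $j>d_i/2$.

If $Z=N$, then $g\le g^\circ$, strictly for $j\ge1$.
Hence $f_\eps(g)\le f_{\eps^\lambda}(g^\circ)$ holds for $\lambda=1$.
By~\eqref{eq:f} it also holds, for small $\eps$, with some fixed $\lambda<1$.
Indeed, for $j<d_i/2$ we have $-g>-\lambda g^\circ$. For $j=d_i/2$ the right side is $1/2$ whatever $\lambda$ is. For $j>d_i/2$ we have $(g-1)_+<\lambda(g^\circ-1)$ once $\lambda$ is close to $1$.

If $Z=\emptyset$, then $g\ge g^\circ$, strictly for $j\ge1$, and the reverse inequality holds for $\lambda=1$ and for some $\lambda>1$.
Here we use $(-g)_+<-\lambda g^\circ$ for $j<d_i/2$, and $g-1>\lambda(g^\circ-1)$ for $j>d_i/2$.

In both cases, taking reciprocals of the two values of $\lambda$ gives $0<\kappa_1<\kappa_2$ with the following property for small $\eps$.
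Couple $P^\circ_\eps$ with $P_{\eps^{\kappa_1}}$ or with $P_{\eps^{\kappa_2}}$. If every agent that agrees with $Z$ in the former also does so in the latter, then this remains true forever.

\emph{Conclusion.}
Fix $Y\ne Z$.
Let $u(\eps)$ be the probability that $P_\eps$, started at $Z$, hits $Y$ before its next visit to $Z$.
Define $v(\eps)$ with $Y$ and $Z$ exchanged.
Watching the chain only on $\{Y,Z\}$ shows that $\pi_\eps(Y)v(\eps)=\pi_\eps(Z)u(\eps)$.
Leaving $Z$ has positive resistance, so $u(\eps)\asymp\eps^\rho$ for some $\rho>0$.

Start $P^\circ_\eps$ and $P_{\eps^{\kappa_1}}$ at $Z$, and let $\tau$ be the time at which the second chain first hits $Y$.
Before $\tau$, the first chain is at $Z$ only when the second is, which happens $1/u(\eps^{\kappa_1})$ times in expectation.
From time $\tau$ on, couple the first chain with a copy of $P_{\eps^{\kappa_2}}$ started at $Y$.
The first chain cannot reach $Z$ before this copy does. The copy makes at most $t$ excursions from $Y$ in $t$ steps, so it reaches $Z$ in that time with probability at most $t\,v(\eps^{\kappa_2})$.
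Counting the visits of the first chain to $Z$ at times $0,\dots,t-1$ and using~\eqref{eq:harris}, we get
\[
2^{-n}t\le\frac1{u(\eps^{\kappa_1})}+t^2\,v(\eps^{\kappa_2}).
\]
The choice $t=\lceil2^{n+1}/u(\eps^{\kappa_1})\rceil$ gives $v(\eps^{\kappa_2})\ge c\,u(\eps^{\kappa_1})$. Therefore
\[
\pi_{\eps^{\kappa_2}}(Y)\le\frac{u(\eps^{\kappa_2})}{v(\eps^{\kappa_2})}=O\big(\eps^{\rho(\kappa_2-\kappa_1)}\big)\to0 .
\]
This holds for every $Y\ne Z$, so $Z$ is stabilized.
\end{proof}

\subsection{Stability under a blind adversary on lattices}\label{a:torus}

Fix $\alpha\in(0,1/D)$ and put $h=1-D\alpha\in(0,1)$.
A \emph{box} is a product of integer intervals $R\subseteq\{1,\dots,L\}^D$.
The \emph{process on $R$} regards $R$ as a subset of $\Z^D$ and freezes all other sites of $\Z^D$ at $x$.
Agents are still selected uniformly from $N$, and selections outside $R$ do nothing.
By monotonicity, the true process contains the process on $R$ if it does so initially and is influenced at least as much.
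Under the common coupling this holds for any number of boxes at once.

The first lemma adapts the familiar perimeter argument from bootstrap percolation.

\begin{lemma}\label{lem:F}
Consider the process on a box, or on the whole torus, with a roamer and a fixed set $C$ of guarded agents.
An agent with at least $D$ neighbors playing $y$ switches to $y$ with zero resistance.
Moreover, no transition increases
\[
F(Y)=\tfrac12|\partial Y|+h\,|C\setminus Y|
\]
by more than its resistance. For a box, $\partial Y$ is taken in $\Z^D$.
\end{lemma}

\begin{proof}
Suppose the agent has $D+e$ neighbors playing $x$, so that $g_i=(2+\alpha)e+1-h$.
The roamer is present with probability $1/n$, independently of the past.

A switch to $y$ thus has resistance $((2+\alpha)e-h)_+$, and changes $F$ by at most $e$.
An unguarded switch to $x$ has resistance $(-(2+\alpha)e-1+h)_+$, and changes $F$ by $-e$.
A guarded switch to $x$ has resistance $(-(2+\alpha)e+h)_+$, and changes $F$ by $-e+h$.
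Since $e$ is an integer and $0<h<1$, the claims follow.
\end{proof}

Let $\ell\ge2$, and let $R$ be a box with all sides at least $\ell$. After translation, $R=\prod_i\{1,\dots,L_i\}$.
A \emph{line} is a maximal axis-parallel segment of $R$.
A \emph{slice in direction $i$} is a set $\{v\in R:v_i=z\}$, and its \emph{corners} are its points with $v_j\in\{1,L_j\}$ for all $j\ne i$.
In each direction, call the $\ell$ slices with $z\in\{1,\dots,\ell-1\}\cup\{L_i\}$ \emph{marked}.
Let $C(R)$ be the set of corners of all marked slices.
It contains every corner of $R$, and $|C(R)|\le D2^{D-1}\ell$ however large $R$ is.

The next lemma is a radius estimate in the spirit of Ellison~\cite{Ellison}.

\begin{lemma}[Holding a box]\label{lem:hold}
Let $M=h(\ell-1)$ and $0<\theta<M$.
Start the process on $R$ at the state $R$, with a roamer and with guards on $C(R)$.
Then its state at time $t$ is $R$ with probability $1-o(1)$, uniformly in $t\le\eps^{-\theta}$.
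\end{lemma}

\begin{proof}
We claim that every state reached from $R$ by a path of resistance less than $M$ contains two full slices in each direction.
We use induction along the path.
Let $Y$ be obtained by one switch from a state with this property.
Then $Y$ still contains a full slice in each direction, so it meets every line.
Each maximal run of $Y$ on a line accounts for two edges of $\partial Y$. By Lemma~\ref{lem:F},
\begin{equation}\label{eq:excess}
\sum_{\text{lines}}(\text{number of runs}-1)+h\,|C(R)\setminus Y|=F(Y)-F(R)<M,
\end{equation}
and every term on the left is nonnegative.

Fix a direction $i$, and consider a marked slice in that direction containing a point $v\notin Y$.
If some line inside the slice has two or more runs, it contributes at least $1>h$ to~\eqref{eq:excess}.
Otherwise, for each $j\ne i$, the line through $v$ in direction $j$ has an endpoint outside $Y$.
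Replacing $v$ by that endpoint, for each $j\ne i$ in turn, we reach a corner of the slice that lies outside $Y$. This corner contributes $h$.
Different slices in direction $i$ contain different lines and corners.
Hence fewer than $M/h=\ell-1$ of the $\ell$ marked slices fail to be full, which proves the claim.

From a state containing full slices $\{v_i=z_i\}$ for $i=1,\dots,D$, there is a zero-resistance path to $R$.
To see this, convert the agents in increasing order of $\sum_i|v_i-z_i|$.
An agent in none of these slices has $D$ neighbors earlier in the order, so Lemma~\ref{lem:F} applies.
Also, every transition out of the state $R$ has positive resistance. Only the corners of $R$ have as many as $D$ neighbors playing $x$, and they have exactly $D$ and are guarded.

Let $r(Y)$ be the least resistance of a path from $R$ to $Y$.
Modify the chain so that it jumps to $R$ from every state with $r(Y)\ge M$, and discard the states no longer reachable from $R$.
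Every remaining state has a zero-resistance path to $R$, so $\gamma(R)=0$.
A tree directed toward $Y\ne R$ contains a path from $R$ to $Y$ that uses no added jump, so $\gamma(Y)\ge r(Y)>0$.
By~\eqref{eq:tree}, the modified chain has $\pi(R)\to1$ and $\pi(\{r\ge M\})=O(\eps^M)$.

The probability of any event when this chain starts at $R$ is at most $1/\pi(R)$ times its probability in stationarity.
So the modified chain is at $R$ at time $t$ with probability $1-o(1)$, and it has visited $\{r\ge M\}$ by then with probability $O(\eps^{M-\theta})$.
Until such a visit it agrees with the original chain.
\end{proof}

Conversion of a bounded region follows Young's argument for close-knit sets~\cite{Young11}.
We need a time exponent that does not depend on $\ell$. Set
\[
q=\lceil3D/h\rceil,\qquad\Gamma=3Dq^{D-1}+1 .
\]

\begin{lemma}[Converting a cube]\label{lem:grow}
Let $Q$ be a cube of side $q$ whose agents are all influenced.
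From any initial state, the process on $Q$ is at the state $Q$ at time $t$ with probability $1-o(1)$, uniformly in $t\ge\eps^{-\Gamma}$.
\end{lemma}

\begin{proof}
A set $Y\subseteq Q$ meets at least $|Y|/q$ lines in each direction, so $|\partial Y|\ge2D|Y|/q$, with equality for $Y=Q$.
By~\eqref{eq:H}, $H(Y)\ge((2+\alpha)D/q-h)\,|Y|$, again with equality for $Q$.
The coefficient is negative, so $Q$ is the unique minimizer and $\pi(Q)\to1$.

From any state, let the agents of $Q$ choose $y$ in lexicographic order.
An agent with exactly $e$ coordinates at their minimum has at most $D+e$ neighbors playing $x$ at its turn, so its choice has resistance at most $3e$.
These bounds sum to $3Dq^{D-1}=\Gamma-1$.
Thus any $q^D$ consecutive steps end at $Q$ with conditional probability at least $c\eps^{\Gamma-1}$, and $Q$ is hit by time $\eps^{-\Gamma}$ with probability $1-o(1)$.
Now apply~\eqref{eq:top} from the hitting time.
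\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
Let $\ell=\lfloor3\Gamma/h\rfloor+2$, so that $M>3\Gamma$ and $\ell\ge q$, and put
\[
k_0=(2\ell)^D+(D+1)D2^{D-1}\ell+1 .
\]
Then $\ell=O_D(h^{-D})$ and $k_0=O_D(h^{-D^2})$.
If $L^D\ge k_0$, then $L\ge2\ell$, and we can split $\{1,\dots,L\}$ into intervals with lengths between $\ell$ and $2\ell$.
Their products partition $N$ into blocks $B_1,\dots,B_p$, which we list lexicographically.
Group the blocks preceding $B_j$ by the first coordinate in which they differ from $B_j$.
This writes $B_1\cup\dots\cup B_{j-1}$ as the union of a family $\mathcal R_j$ of at most $D$ boxes, each with all sides at least $\ell$.

\emph{The policy.}
Time is divided into consecutive \emph{sweeps}.
For each sweep the adversary independently draws an integer $J\ge1$ with $\Pr[J=i]=3\cdot4^{-i}$.
The sweep consists of $p$ stages of $2^J$ steps each.
During stage $j$ the adversary uses a roamer and also influences
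\[
B_j\ \cup\ C(N)\ \cup\bigcup_{R\in\mathcal R_j}C(R),
\]
where $N$ is regarded as a box.
This policy is blind, does not depend on $\beta$, and influences at most $k_0$ agents at a time.

Call a sweep \emph{good} if $\eps^{-\Gamma}\le2^J<2\eps^{-\Gamma}$, and put $W=\lfloor\eps^{-3\Gamma}\rfloor$.

\emph{A good sweep converts everyone.}
Condition on all the draws $J$, and consider stage $j$ of a good sweep.
Suppose that $B_1,\dots,B_{j-1}$ play $y$ when it begins.
By Lemma~\ref{lem:hold}, each box in $\mathcal R_j$ plays $y$ when it ends, with probability $1-o(1)$.
The same is true of $B_j$, by Lemma~\ref{lem:grow} applied to a cover of $B_j$ by cubes of side $q$ inside it.
A union bound over the $p$ stages shows that the sweep ends at $N$ with probability $1-o(1)$, whatever happened before it.
The roamer and the guards $C(N)$ are always present.
So by Lemma~\ref{lem:hold} with $R=N$, the state is $N$ with probability $1-o(1)$ at any given time within $W$ steps after the sweep ends.

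\emph{Good sweeps are frequent.}
It remains to show that, uniformly in $t\ge W$, the interval $[t-W,t]$ contains a complete good sweep with probability $1-o(1)$.
The length $\Lambda$ of a sweep has mean $3p$.
Summing over its possible starting times, we see that the sweep in progress at time $t-W$ is longer than $W/2$ with probability at most
\[
\sum_{i\ge0}\Pr\big[\Lambda>\max\{i,W/2\}\big]=\mathbb E\big[\Lambda\,\mathbf 1\{\Lambda>W/2\}\big]=o(1).
\]
By Markov's inequality, the next $\lceil\eps^{-5\Gamma/2}\rceil$ sweeps have total length at most $W/2$ with probability $1-o(1)$.
Each of them is good independently with probability at least $\frac34\eps^{2\Gamma}$, so one is good with probability $1-o(1)$.

Hence the policy stabilizes $\vec y$.
The lower bound on $\ay$ follows by solving $k\ge k_0$ for $h$, and the upper bound is Proposition~\ref{prop:bench}.
\end{proof}

\subsection{Limits on blind schedules}\label{a:limits}

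For the upper bounds we condition on the adversary's randomness, so that the schedule $S(0),S(1),\dots$ is deterministic.
Because the adversary is blind, this does not change the law of the agents' randomness.
All constants below are uniform over schedules.

A \emph{window} is a set of consecutive steps.
Suppose that certain agents are known to play $x$ at the start of a window.
A \emph{plan} lists further agents, together with increasing steps in the window at which they are to be selected and choose $x$.
Its \emph{cost} is the sum of the resistances of these choices, each computed as if only the agents known so far to play $x$ did so.
At every other step we require the selection of an agent not yet known to play $x$, as long as one exists.
In a window of bounded length, a plan of cost $r$ is then carried out with probability at least $c\eps^r$.

Put $T=n^{n+1}$.

\begin{lemma}\label{lem:core}
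For every window of $T$ steps there is a set $C$, its \emph{core}, with these properties:
\begin{enumerate}
\item All of $C$ is influenced during some $n$ consecutive steps of the window. In particular, $|C|\le k$.
\item Any list of at most $n$ agents can be assigned increasing steps in the window so that every listed agent outside $C$ is uninfluenced at its step.
\end{enumerate}
\end{lemma}

\begin{proof}
For a window $V$, let $C_V=\bigcap_{t\in V}S(t)$.
Split $V$ into $n$ equal consecutive parts.
If some part $V'$ has $C_{V'}\supsetneq C_V$, replace $V$ by $V'$ and repeat.
This can happen at most $n$ times, so we stop at a window $V$ of length at least $n$ all of whose parts have $C_{V'}=C_V$.
Take $C=C_V$, and assign the $i$th listed agent a suitable step in the $i$th part.
\end{proof}

\begin{lemma}\label{lem:flux}
Suppose there are $\omega(\eps)\to\infty$ and $\bar w(\eps)<\infty$ such that, for every deterministic schedule and every $t$, some positive integer $w_t\le\bar w$ satisfies
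\[
w_t\cdot\Pr\big[Y(u)\ne N\text{ for all }t+T\le u<t+T+w_t\ \big|\ Y(t)=N\big]\ge\omega .
\]
Then no blind policy stabilizes $\vec y$.
\end{lemma}

\begin{proof}
Fix a horizon $t^*$.
Count the pairs $(t,u)$ with $t<t^*$ and $t+T\le u<t+T+w_t$ such that $Y(t)=N$ and the state differs from $N$ throughout $[t+T,u]$.
The expected count is at least $\omega\sum_{t<t^*}\Pr[Y(t)=N]$.
For a counted pair, the last visit to $N$ before $u$ lies in $[t,t+T)$, so each $u$ occurs in at most $T$ pairs. Thus
\[
\sum_{t<t^*}\Pr[Y(t)=N]\le T(t^*+T+\bar w)/\omega .
\]
This bound survives averaging over schedules, and gives $\liminf_t\Pr[Y(t)=N]\le T/\omega\to0$.
\end{proof}

\subsection{Stability under a blind adversary on rings}\label{a:ring}

Here $D=1$, $0<\alpha<1$, $h=1-\alpha$, and $k\ge2$.
Let $I$ be an arc of five agents, and let $I^c$ be the complementary path.
If $I$ plays $x$, a plan can convert $I^c$ by advancing from its two ends, and can finish at any chosen agent.
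Each agent costs $h$ if it is influenced at its step and $0$ if not, except for the last, which always costs $0$.
An \emph{opening} for $I$ is a window of at most $T+2n$ steps that admits such a plan of cost at most $(k-2)h$.
The next lemma says that the adversary cannot attack $I$ often without leaving an opening.

\begin{lemma}\label{lem:open}
If a window contains no opening for $I$, then $S(t)$ meets $I$ in at most $(n+1)T$ of its steps.
\end{lemma}

\begin{proof}
Within the window, call a maximal run of steps with constant $S(t)$ a \emph{rest} if it has at least $n$ steps.
The influence set of a rest lies in $I^c$. Otherwise at most $k-1$ agents of $I^c$ are influenced, and finishing at one of them, if there is any, gives an opening.
For the same reason, by Lemma~\ref{lem:core}, the core of any $T$ consecutive steps contains $k$ agents of $I^c$, so these steps overlap a rest.
The gaps before, between, and after the rests are therefore shorter than $T$.
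It suffices to show that there are at most $n$ rests.

Let two successive rests have influence sets $A=\{a_1<\dots<a_k\}$ and $B=\{b_1<\dots<b_k\}$, in the order of the path $I^c$.
We use plans confined to the last $n$ steps of the first rest, the gap, and the first $n$ steps of the second rest.

First, $A\ne B$.
Otherwise, by maximality, some $v\in A$ is uninfluenced at a step in the gap.
Pick $v'\in A\setminus\{v\}$.
During the first rest, convert the agents on the side of $v$ away from $v'$. Convert $v$ at that step in the gap, and convert the others during the second rest, finishing at $v'$.
This costs $(k-2)h$, which gives an opening.

Second, no subpath $U$ of $I^c$ satisfies $|A\cap U|>|B\cap U|\ge1$.
Otherwise, convert $I^c\setminus U$ during the first rest and $U$ during the second, finishing in $B\cap U$.
This costs $(k-|A\cap U|+|B\cap U|-1)h\le(k-2)h$.

Taking $U=\{v:v<b_k\}$ now shows that $b_k\le a_k$, and symmetrically $b_1\ge a_1$.
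Suppose both are equalities, and cut $I^c$ at any edge between $a_1$ and $a_k$.
Both pieces meet $B$, so each contains at least as many agents of $B$ as of $A$, and hence equally many.
As this holds for every such cut, $A=B$, a contradiction.
So $b_k-b_1<a_k-a_1$.
The span of the influence set strictly decreases from each rest to the next, and there are at most $n$ rests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
\emph{The attack.}
Let $\alpha<1-1/k$, so that $kh>1$, and use a roamer and $k-1$ fixed guards.
Leaving $\emptyset$ has resistance $1+2\alpha=3-2h$.
By Lemma~\ref{lem:F}, every other state has a zero-resistance path to $N$.
Hence $\gamma(N)=3-2h$.
A tree directed toward $Y\notin\{\emptyset,N\}$ has edges out of both $\emptyset$ and $N$, so $\gamma(Y)>\gamma(N)$.

A tree directed toward $\emptyset$ contains a path from $N$, where $F=0$, to a singleton, where $F\ge1+(k-2)h$.
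The first transition on this path has resistance $2$ and raises $F$ by $1$, or has resistance $3$ and raises $F$ by $1+h$.
In either case its resistance exceeds the rise in $F$ by at least $1$.
Lemma~\ref{lem:F} then gives $\gamma(\emptyset)\ge2+(k-2)h>3-2h$.
By~\eqref{eq:tree}, $\vec y$ is stabilized.

\emph{No blind policy does better.}
Let $\alpha>1-1/k$. By monotonicity we may assume $\alpha<1$.
Then $kh<1$ and $\alpha>1/2$.
Fix $\theta\in(2,4\alpha)$ and put $w=\lceil\eps^{-\theta}\rceil$.
We verify the hypothesis of Lemma~\ref{lem:flux}.

Suppose $Y(t)=N$, and put $t_0=t+T$.
Since $n>5k$, some arc $I$ of five agents avoids the core of $[t,t_0)$.
Converting $I$ from one end to the other costs $2$, so $I$ plays $x$ at time $t_0$ with probability at least $c\eps^2$.
Let $t_1$ be the smaller of $t_0+w$ and the first time, from $t_0$ on, at which an opening for $I$ begins.
By Lemma~\ref{lem:open}, $I$ is influenced in a bounded number of the steps in $[t_0,t_1)$.
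With probability at least $c$, agents outside $I$ are selected in all of these steps. Condition on this event.

In the remaining steps, compare $I$ with the uninfluenced process in which $I^c$ is frozen at $y$.
A state of that process with $\xi$ agents playing $x$, in $\nu$ runs, has $H=(2+\alpha)\nu-\alpha\xi$.
Suppress the transitions to $\xi=0$. This preserves reversibility, and changes nothing until $\xi$ first equals $1$.
The state $\xi=5$ is then the unique minimizer of $H$, and the states with $\xi=1$ exceed it by $4\alpha$.
By~\eqref{eq:rev}, the probability of reaching $\xi=1$ by time $t_1$ is $O(w\eps^{4\alpha})=o(1)$, and the probability that $\xi\ne5$ at time $t_1$ is $o(1)$.
Altogether, with probability at least $c\eps^2$, the true process avoids $N$ during $[t_0,t_1]$ and $I$ plays $x$ at time $t_1$.

If $t_1=t_0+w$, take $w_t=w$. The product in Lemma~\ref{lem:flux} is then at least $c\eps^{2-\theta}$.

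Otherwise an opening begins at $t_1$.
With conditional probability at least $c\eps^{(k-2)h}$, its plan takes the process to $\emptyset$ while $I$ keeps playing $x$.
Each step leaves $\emptyset$ with probability at most $\eps^{3-2h}$, so the process stays there for $w_t=\lceil\eps^{-(3-2h)}\rceil$ steps with probability at least $c$.
The product in Lemma~\ref{lem:flux} is then at least
\[
c\,\eps^{2+(k-2)h-(3-2h)}=c\,\eps^{kh-1}.
\]
Both lower bounds tend to infinity, as required.
\end{proof}

\subsection{Stability under a blind adversary on necklaces}\label{a:neck}

\begin{proof}[Proof of Theorem~\ref{thm:neck}]
The lower bound is Theorem~\ref{thm:ur}.
For the upper bound, by Proposition~\ref{prop:bench} we may assume that $d\ge11$ and $1/d+10/d^2<\alpha\le2/d$.
In particular, $2(2+\alpha)^2<10$.
Put $\sigma=\lceil d/(2+\alpha)\rceil\le d-1$.

Suppose $Y(t)=N$.
There are more than $k$ beads, so some bead $K$ avoids the core of $[t,t+T)$.
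Convert its agents one at a time while they are uninfluenced, leaving the two ends of the deleted edge until last.
Only the first $\sigma$ choices have positive resistance, and the plan costs
\[
r=\sum_{i=0}^{\sigma-1}\big(d-(2+\alpha)i\big).
\]
Hence $K$ plays $x$ at time $t+T$ with probability at least $c\eps^r$.

From then on, compare with the process in which all of $K$ is influenced and all other agents are frozen at $y$.
In that process, switching an agent with $i$ neighbors playing $y$ from $x$ to $y$ raises $H$ by $d-(2+\alpha)i+(d\alpha-1)$.
Only two edges leave $K$.
Relative to the state in which all of $K$ plays $x$, every state with exactly $\sigma$ agents of $K$ playing $y$ therefore has $H$ at least
\[
r'=r+\sigma(d\alpha-1)-2(2+\alpha)>r+\frac{10}{2+\alpha}-2(2+\alpha)>r .
\]
Fix $\theta\in(r,r')$ and take $w_t=\lceil\eps^{-\theta}\rceil$.
To return to $N$, the comparison process must pass through such a state. By~\eqref{eq:rev}, it does so within $w_t$ steps with probability $O(\eps^{r'-\theta})=o(1)$.
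By monotonicity, the true process returns no sooner.
The product in Lemma~\ref{lem:flux} is thus at least $c\eps^{r-\theta}\to\infty$, and no blind policy stabilizes $\vec y$.
\end{proof}

\end{document}
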